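# THE NUMBER OF AFFINE PIECES IN CONVEX EXTENSIONS OF RANDOM FUNCTIONS OF 0-1 VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For $f:\{0,1\}^n\to\mathbb R$, let $\rho(f)$ be the least number of affine functions whose maximum agrees with $f$. In §2 we reduce the study of $\rho(f)$ to sets of neighbours of a single vertex. In §3 we prove that, for independent values uniform on $[0,1]$, $\rho(f)\sim(\zeta(2)+\frac58\zeta(3))\,2^n/(\log\log n)^2$. In §4 we prove that, for independent standard Gaussian values, $\rho(f)\sim\frac{25}4\Gamma(\frac15)(4\pi)^{-9/10}\,2^nn^{-1/5}(\log n)^{-19/10}$. Both formulas hold in mean and in probability. In §5 we apply them to convex tight extensions, and in §6 (Appendix) we evaluate an integral.

## 1. INTRODUCTION

Let $C_n=\{0,1\}^n$. Every function $f:C_n\to\mathbb R$ has a polyhedral convex extension, that is, a representation

$$f(x)=\max_{1\le i\le r}\Psi_i(x)\qquad(x\in C_n)\tag{1.1}$$

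with affine $\Psi_i$. Denote by $\rho(f)$ the least possible $r$.

Rosenmüller and Weidner [8] used such representations for convex games (see also [10], §6.2). Singer [9] obtained $\rho(f)\le2^n$ for all $f$ (theorem 4.1) and $\rho(f)\le 2$ for supermodular $f$ on $C_3$ (proposition 4.1). For submodular $f$ he obtained $\rho(f)\le\binom n{\lfloor n/2\rfloor}$ (theorem 3.4), by choosing that many simplices of the standard triangulation so as to cover all vertices of the cube.

We shall ask how many pieces a *typical* function needs. Elementary arguments give

$$2^n/(n+1)\le\rho(f)\le2^{n-1}\tag{1.2}$$

for Lebesgue almost every $f$ (remark 2.1), and we know of no earlier improvement of these bounds for random real-valued functions. Similar questions have been studied for other representations of *two-valued* functions. The shortest disjunctive normal form of a random Boolean function has length of order $2^n/(\log n\log\log n)$ (Korshunov, Kuznetsov; see Pippenger [7]), and Anthony [1] has treated nearest-neighbour representations.

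Since $\rho(\alpha f+\beta)=\rho(f)$ for $\alpha>0$ and $\beta\in\mathbb R$, there are two natural meanings of "typical". A uniform choice of $f$ from the unit ball of the supremum norm amounts to taking independent values uniform on $[0,1]$. A uniform choice from the Euclidean unit ball amounts to taking independent standard Gaussian values. We shall find the asymptotic value of $\rho(f)$ in both cases. In neither case does either bound of (1.2) have the right order.

In §2 we shall show that an affinely independent set on which an affine minorant touches $f$ forces a system of inequalities around one vertex. The system is of the same kind as for a set of neighbours of that vertex, however the points are spread over the cube. This will make our lower and upper bounds meet.

In §3 we shall prove, for uniform values, that

$$\rho(f)\sim\kappa_\infty\frac{2^n}{(\log\log n)^2},\qquad \kappa_\infty=\zeta(2)+\tfrac58\zeta(3)=2.396\ldots\tag{1.3}$$

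In §4 we shall prove, for Gaussian values, that

$$\rho(f)\sim\kappa_2\frac{2^n}{n^{1/5}(\log n)^{19/10}},\qquad \kappa_2=\frac{25\,\Gamma(1/5)}{4\,(4\pi)^{9/10}}=2.940\ldots\tag{1.4}$$

Both upper bounds adapt the analysis of greedy colouring due to Grimmett and McDiarmid [3]. The lower bound in §4 uses weighted independent sets, as do Isaev and Kang [5] for inhomogeneous random graphs.

In §5 we shall deduce the counterpart, for random functions, of Singer's theorem on covering the vertices by simplices. The integral which gives $\kappa_\infty$ is computed in §6 (Appendix).

We use the following notation. We write $[n]=\{1,\dots,n\}$, $t^+=\max(t,0)$ and, with natural logarithms,

$$\ell=\log n,\qquad\lambda=\log\log n.$$

For $x\in C_n$ and $A\subseteq[n]$, the vertex $x^A$ is obtained from $x$ by changing the coordinates in $A$. We abbreviate $x^{\{i\}}$ and $x^{\{i,j\}}$ to $x^i$ and $x^{ij}$. The points $x^i$ are the *neighbours* of $x$, and

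$$M(x)=\max_{i\in[n]}f(x^i).$$

Asymptotic estimates are asserted for large $n$, all other parameters being fixed, and "whp" means with probability tending to 1.

## 2. CONTACT SETS

**Definition 2.1.** A set $T\subseteq C_n$ is a *contact set* of $f$ if some affine $\Psi$ satisfies $\Psi\le f$ on $C_n$ and $\Psi=f$ on $T$.

Subsets of contact sets are contact sets, and $\rho(f)$ is the least number of contact sets covering $C_n$.

**Lemma 2.1.** *Let $c\in C_n$, $h\le f(c)$ and $I\subseteq[n]$. If*

$$f(c^A)\ge h-\sum_{i\in A}\bigl(h-f(c^i)\bigr)\tag{2.1}$$

*for all $A\subseteq I$ with $|A|\ge2$, then $\{c^i\mid i\in I\}$ is a contact set. In particular, singletons are contact sets.*

**Proof.** The formula $\Psi(c^A)=h-\sum_{i\in A\cap I}(h-f(c^i))-\beta|A\setminus I|$ defines an affine function. It agrees with $f$ at $c^i$ for $i\in I$, and it is a minorant of $f$ when $\beta$ is large enough. ∎

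The next lemma serves as a converse.

**Lemma 2.2.** *Let $T$ be an affinely independent contact set with $k+1\ge2$ points. There exist distinct $x_1,\dots,x_k\in T$, distinct $j_1,\dots,j_k\in[n]$, a neighbour $c$ of a point of $T$, and numbers $h\in\mathbb R$, $s_1,\dots,s_k\ge0$, such that*

$$f(x_i)+s_i\le\min(h,M(x_i))\qquad(i\in[k]),\tag{2.2}$$

$$f(c^{j(A)})\ge h-\sum_{i\in A}s_i\qquad(A\subseteq[k]),\tag{2.3}$$

*where $j(A)=\{j_i\mid i\in A\}$.*

**Proof.** Take $\Psi$ as in definition 2.1. After replacing some coordinates $\xi_j$ by $1-\xi_j$, we may assume that $\Psi(\xi)=\Psi(0)-\sum_j\sigma_j\xi_j$ with all $\sigma_j\ge0$.

The set $T$ contains $k$ linearly independent points $x_1,\dots,x_k$. The matrix with these rows has a non-zero minor of order $k$, and the expansion of this minor has a non-zero term. Hence there are distinct $j_1,\dots,j_k$ such that the $j_i$-th coordinate of $x_i$ is 1.

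Put $s_i=\sigma_{j_i}$ and $c_i=x_i^{j_i}$. Then

$$f(x_i)+s_i=\Psi(c_i)\le f(c_i)\le M(x_i).$$

Let $c$ be one of the $c_i$ at which $\Psi$ is largest, and let $h=\Psi(c)$. This gives (2.2). A change of the coordinate $j_i$ alters $\Psi$ by $\pm s_i$, so (2.3) follows from $f\ge\Psi$. ∎

For the rest of this section, assume that the values of $f$ are independent, with a common continuous distribution $\mu$. For $c\in C_n$ put

$$V_c=\{i\in[n]\mid f(c^{ij})<f(c)\text{ for all }j\ne i\}.$$

Let $\mathcal F_c$ be the $\sigma$-field generated by $f(c)$, the values $f(c^i)$ and the events $\{f(c^{ij})<f(c)\}$.

**Lemma 2.3.** *a) Almost surely, every contact set is affinely independent.*

*b) Almost surely, each $x\in C_n$ has exactly one expression $x=c^i$ with $i\in V_c$, and then $f(c)=M(x)$.*

*c) Given $\mathcal F_c$, the values $f(c^A)$ with $A\subseteq V_c$, $|A|\ge2$, are independent. Their law is $\mu$ if $|A|\ge3$, and $\mu$ conditioned on $(-\infty,f(c))$ if $|A|=2$.*

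**Proof.** a) Fix an affinely dependent set and one affine dependence among its points. If it is a contact set, the values of $f$ satisfy the corresponding linear equation, which has probability 0.

b) The values of $f$ are almost surely distinct, and $i\in V_c$ says that $c$ is the neighbour of $c^i$ with the largest value.

c) Once $f(c)$ is given, each of the other conditions concerns a single value of $f$. For distinct $i,j\in V_c$, the condition on $f(c^{ij})$ is that it be less than $f(c)$. ∎

**Remark 2.1.** Lemma 2.3 a) gives the lower bound in (1.2). The upper bound holds because each edge of the cube is a contact set (take $h=f(c)$, $|I|=1$ in the proof of lemma 2.1). It is attained by the parity function, by the argument familiar from Jeroslow's example [6]. Indeed, if two odd points $x,y$ differ in coordinate $i$, then $x+y=x^i+y^i$, so no contact set contains both.

**Lemma 2.4.** *Fix $R>0$. Let each $x\in C_n$ have a weight $Y(x)\in[0,R]$, determined by the values of $f$ at $x$ and its neighbours, with a common expectation $y\ge n^{-1/2}$. Let some vertices be called exceptional, each with probability at most $n^{-3}$. Assume that, almost surely, every contact set whose points have no exceptional neighbours has total weight at most $L=L(n)$. Then whp*

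$$\rho(f)\ge(1-o(1))\,2^ny/L.$$

**Proof.** Weights at Hamming distance at least 3 are independent, so $\sum_xY(x)$ has variance at most $2^n(n+1)^2R^2$. Thus whp this sum is $(1+o(1))2^ny$. By Markov's inequality, whp at most $2^n/n$ points have an exceptional neighbour. The other points have total weight $(1-o(1))2^ny$, of which a contact set covers at most $L$. ∎

**Remark 2.2.** Let $X_n\ge0$ satisfy $\limsup\mathbb EX_n\le1$, and suppose that $X_n\ge1-\varepsilon$ whp for each $\varepsilon>0$. Then $\mathbb E|X_n-1|\to0$, because $|X_n-1|=X_n-1+2(1-X_n)^+$. It will therefore be enough to bound $\rho(f)$ from below whp and from above in expectation.

## 3. UNIFORMLY DISTRIBUTED VALUES

For $u\ge0$ define

$$\varphi(u)=\inf_{0\le b<1}\frac{\log(1+e^{-bu})}{1-b}.\tag{3.1}$$

This function is non-increasing, and $\log(1+e^{-u})\le\varphi(u)\le\min(\log2,\,2e^{-u/2})$. We shall see in §6 that $\int_0^\infty\varphi=\kappa_\infty$. Given numbers $u_i$, we write $u(A)=\sum_{i\in A}u_i$. The following lemma is proved by the usual exponential change of measure.

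**Lemma 3.1.** *For $U>0$ and $0<\varepsilon<1$ there is $\eta>0$ with the following property, for large $n$. If $u_1,\dots,u_k\in[0,U]$, $k\le3\lambda/\varphi(U)$ and $\sum_i\varphi(u_i)\ge(1+\varepsilon)\lambda$, then at least $\ell^{1+\eta}$ sets $A\subseteq[k]$ satisfy $u(A)\le\lambda-U-1$.*

**Proof.** Put $F(b)=\sum_i\log(1+e^{-bu_i})$ and $\delta=\frac12\log(1+e^{-2U})$. We claim that

$$b\lambda+F(b)\ge(1+\varepsilon\delta)\lambda\qquad(b\ge0).\tag{3.2}$$

For $b\le1-\delta$, this follows from $F(b)\ge(1-b)(1+\varepsilon)\lambda$. For $1-\delta\le b\le2$, it follows from $F(b)\ge2\delta k\ge2\delta\lambda$; here $k\ge\lambda$ because $\varphi<1$. For $b\ge2$ it is immediate.

Choose a random $A\subseteq[k]$, giving each set the probability $e^{-bu(A)-F(b)}$. The elements are then included independently, and $\mathbb Eu(A)$ is continuous in $b$ and tends to 0 as $b\to\infty$. Take $b=0$ if this gives $\mathbb Eu(A)\le\lambda-2\lambda^{2/3}$. Otherwise take $b$ such that $\mathbb Eu(A)=\lambda-2\lambda^{2/3}$.

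The variance of $u(A)$ is at most $kU^2=O(\lambda)$. So the sets with $|u(A)-\mathbb Eu(A)|\le\lambda^{2/3}$ have total probability at least $1/2$. Each of them satisfies $u(A)\le\lambda-U-1$ and, for either choice of $b$, has probability at most

$$\exp\bigl(-b(\lambda-3\lambda^{2/3})-F(b)\bigr)\le\exp\bigl(-(1-3\lambda^{-1/3})(1+\varepsilon\delta)\lambda\bigr),$$

by (3.2). Since $e^\lambda=\ell$, we may take $\eta=\varepsilon\delta/2$. ∎

**Theorem 3.1.** *If the values of $f:C_n\to\mathbb R$ are independent and uniform on $[0,1]$, then*

$$2^{-n}(\log\log n)^2\,\rho(f)\longrightarrow\zeta(2)+\tfrac58\zeta(3)$$

*in $L^1$, and hence in probability.*

**Proof.** Put $u(x)=\lambda(1-f(x))$, which is uniform on $[0,\lambda]$, and fix $0<\varepsilon<1$.

*The lower bound.* Fix $U>0$ and take $\eta$ from lemma 3.1. Let $Y(x)=\varphi(u(x))$ if $u(x)\le U$, and $Y(x)=0$ otherwise. Then $\mathbb EY(x)=\lambda^{-1}\int_0^U\varphi$.

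A *threshold family* on $[k]$ is a family $\{A\subseteq[k]\mid u(A)\le t\}$, with real $u_1,\dots,u_k,t$. There are $2^{O(k^2)}$ of them, since they correspond to the regions cut out by $2^k$ hyperplanes in $\mathbb R^{k+1}$.

Call $c$ exceptional if there are $k\le3\lambda/\varphi(U)$, distinct $j_1,\dots,j_k$, and a threshold family $\mathcal A$ on $[k]$ with $|\mathcal A|\ge\ell^{1+\eta}$, such that $f(c^{j(A)})\ge1/\lambda$ for all $A\in\mathcal A$. There are $e^{O(\lambda\ell)}$ choices of these data, so this event has probability at most

$$e^{O(\lambda\ell)}(1-1/\lambda)^{\ell^{1+\eta}}\le n^{-3}.$$

Let $T$ be a contact set of weight greater than $(1+\varepsilon)\lambda+1$. We show that one of its points has an exceptional neighbour. We may assume $u\le U$ on $T$. By lemma 2.3 a), lemma 2.2 applies, and the numbers $u_i=u(x_i)$ satisfy $\sum\varphi(u_i)\ge(1+\varepsilon)\lambda$. Keep only the shortest initial segment of indices for which this holds. Its length $k$ is at most $3\lambda/\varphi(U)$.

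By (2.2), $s_i\le u_i/\lambda$ and $h\ge1-U/\lambda$. Hence (2.3) gives $f(c^{j(A)})\ge1/\lambda$ whenever $u(A)\le\lambda-U-1$. By lemma 3.1, $c$ is exceptional.

Lemma 2.4 now shows that whp

$$\rho(f)\ge\frac{1-o(1)}{1+\varepsilon}\,\frac{2^n}{\lambda^2}\int_0^U\varphi.\tag{3.3}$$

*The upper bound.* For a finite set $\Lambda\subset[0,1)$, let $\varphi_\Lambda$ be defined by (3.1) with $b$ restricted to $\Lambda$. Apply dominated convergence to finite sets which contain $1/2$ and increase to the rationals of $[0,1)$. This lets us fix $\Lambda$ with $\int_0^\infty\varphi_\Lambda\le\kappa_\infty+\varepsilon$. The *type* of $x$ is the least $b\in\Lambda$ attaining $\varphi_\Lambda(u(x))$.

Put $h=1-2\ell/n$. Cover by singletons the points with $M(x)<h$ or $u(x)<\lambda^{-2}$. Their expected number is at most $2^n(n^{-2}+\lambda^{-3})$.

By lemma 2.3 b), the other points are the $c^i$ with $f(c)\ge h$, $i\in V_c$ and $u_i:=u(c^i)\ge\lambda^{-2}$. Fix such a $c$ and condition on $\mathcal F_c$. For these indices,

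$$h-f(c^i)=u_i/\lambda-2\ell/n\ge u_i/(\lambda+1).$$

Thus (2.1) is automatic when $u(A)\ge\lambda+1$. For any other $A$ with $|A|\ge2$, it holds as soon as $f(c^A)\in[h-\lambda^{-3},h]$. By lemma 2.3 c), this has probability at least $\lambda^{-3}$.

For each type $b$, keep $\lceil\sqrt n\rceil$ open classes of indices, initially empty, and take the indices $i$ of type $b$ one at a time. Say that $i$ *fits* a class $I$ if (2.1) holds for all the sets $A\cup\{i\}$ with $\emptyset\ne A\subseteq I$. Put $i$ into the first open class which it fits; if there is none, cover $c^i$ by a singleton. As soon as a class satisfies

$$\sum_{i\in I}\log(1+e^{-bu_i})\ge(1-\varepsilon)(1-b)\lambda,\tag{3.4}$$

close it and open an empty one in its place. Every class yields a contact set, by lemma 2.1.

For an open class $I$, the number of $A\subseteq I$ with $u(A)<\lambda+1$ is at most

$$e^{b(\lambda+1)}\prod_{j\in I}(1+e^{-bu_j})\le e\,\ell^{1-\varepsilon(1-b)}.$$

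The values examined for $i$ have not been examined before, and different classes involve different values. Hence, given the past, $i$ fits the open classes independently, each with probability at least

$$\exp\bigl(-3e\,\ell^{1-\varepsilon(1-b)}\log\lambda\bigr)\ge n^{-1/4}.$$

It fits none with probability at most $\exp(-n^{1/4})$.

Now sum over $c$. The expected number of classes left open is $|\Lambda|\lceil\sqrt n\rceil\,2^n\cdot2\ell/n=o(2^n/\lambda^2)$. By (3.4), each closed class has $\sum_{i\in I}\varphi_\Lambda(u_i)\ge(1-\varepsilon)\lambda$, so there are at most $\sum_x\varphi_\Lambda(u(x))/((1-\varepsilon)\lambda)$ closed classes. Consequently

$$\mathbb E\rho(f)\le\Bigl(\frac{\kappa_\infty+\varepsilon}{1-\varepsilon}+o(1)\Bigr)\frac{2^n}{\lambda^2}.\tag{3.5}$$

As $\varepsilon$ and $U$ are arbitrary, the theorem follows from (3.3), (3.5) and remark 2.2. ∎

## 4. GAUSSIAN VALUES

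Let $Z,Z'$ be independent standard Gaussian variables, let $Q(t)=\mathbb P(Z>t)$, and define $a$ by $Q(a)=1/n$. We shall use the standard estimates $Q(t)\le e^{-(t^+)^2/2}$ and $Q(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$ as $t\to\infty$. They give $a^2\sim2\ell$ and $e^{-a^2/2}\sim\sqrt{4\pi\ell}/n$. For fixed $\tau>0$ they also give, uniformly for bounded $z$,

$$Q(\tau a+z)=n^{-\tau^2+o(1)},\qquad Q(\tau a+z/a)\sim e^{-\tau z}Q(\tau a).\tag{4.1}$$

Put $p=Q(a/5)$ and $q=Q(2a/5)$. Then

$$pq\sim\frac{25\,e^{-a^2/10}}{4\pi a^2}\sim\frac{25}2(4\pi\ell)^{-9/10}n^{-1/5},\tag{4.2}$$

so the right hand side of the asymptotic formula (1.4) is equivalent to

$$N=\tfrac52\,\Gamma(\tfrac65)\,2^npq/\ell.\tag{4.3}$$

**Lemma 4.1.** *For $|h-a|\le1$ let $\theta(h)=\sup_{t\le0.45a}\mathbb P(Z\ge t,\ Z+Z'\ge h-t)$. Then, uniformly in $h$,*

$$\theta(h)\le(2+o(1))\,pq\,(nQ(h))^{1/5}.$$

**Proof.** Since $nQ(h)\sim e^{(a^2-h^2)/2}$, by (4.2) it is enough to bound the probability by

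$$(1+o(1))\,\frac{25\,e^{-h^2/10}}{2\pi h^2}.\tag{4.4}$$

If $t\le0.35h$, the probability is at most $Q(0.65h/\sqrt2)\le e^{-0.105h^2}$, which suffices.

Otherwise $0.35h\le t\le0.46h$. Put $t'=h-2t$, so that $t'\ge0.08h$ and $t-t'\ge0.05h$. Parametrize the event by $Z=t+\alpha$, $Z'=t'-\alpha+\beta$, with $\alpha,\beta\ge0$. Since

$$Z^2+Z'^2\ge t^2+t'^2+2(t-t')\alpha+2t'\beta,$$

its probability is at most

$$\frac{e^{-(t^2+t'^2)/2}}{2\pi t'(t-t')}=\frac{e^{-h^2/10}\,e^{-5(t-2h/5)^2/2}}{2\pi t'(t-t')}.$$

If $|t-2h/5|\le\sqrt h$, then $t'(t-t')\sim h^2/25$, which gives (4.4). If not, the second exponential tends to 0 while $t'(t-t')\ge0.004h^2$, and (4.4) holds again. ∎

**Theorem 4.1.** *If the values of $f:C_n\to\mathbb R$ are independent standard Gaussian variables, then*

$$2^{-n}n^{1/5}(\log n)^{19/10}\rho(f)\longrightarrow\frac{25\,\Gamma(1/5)}{4\,(4\pi)^{9/10}}$$

*in $L^1$, and hence in probability.*

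**Proof.** *The lower bound.* Fix $\varepsilon>0$ and an integer $R\ge2$. Put $\gamma(w)=-a/10+(5/a)\log w$, and define $m(x)$ and $w(x)>0$ by

$$M(x)=a+m(x)/a,\qquad f(x)-\tfrac12M(x)=\gamma(w(x)).$$

Thus

$$f(x)=\tfrac25a+\bigl(5\log w(x)+\tfrac12m(x)\bigr)/a.\tag{4.5}$$

Let $v(x)=\lfloor Rw(x)\rfloor/R$. Put $Y(x)=v(x)-1$ if $1\le w(x)<R$ and $|m(x)|\le R$, and $Y(x)=0$ otherwise.

By (4.1), $\mathbb P(m(x)\le z)\to\exp(-e^{-z})$. So $m(x)$ converges in law to a variable $G$ such that $e^{-G}$ is standard exponential. Since $f(x)$ is independent of $m(x)$, (4.1) and (4.5) give

$$\mathbb P\bigl(w(x)\ge w\mid m(x)=z\bigr)\sim q\,w^{-2}e^{-z/5},$$

uniformly for $1\le w\le R$ and $|z|\le R$. Therefore $\mathbb EY(x)\sim q\,y_R$, where

$$y_R=\mathbb E\bigl[e^{-G/5};\,|G|\le R\bigr]\int_1^R\Bigl(\frac{\lfloor Rw\rfloor}R-1\Bigr)\frac{2\,dw}{w^3}\longrightarrow\Gamma(\tfrac65)\qquad(R\to\infty).$$

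Let $B=(1+\varepsilon)\,2\ell/(5p)=n^{1/25+o(1)}$. Call $c$ exceptional if there are $J\subseteq[n]$ and numbers $v_j\in[1,R)\cap\frac1R\mathbb Z$, $j\in J$, with $\sum_{j\in J}(v_j-1)\ge B$, such that

$$f(c^j)\ge\tfrac25a-1,\qquad f(c^{jj'})\ge\gamma(v_j)+\gamma(v_{j'})\qquad(j,j'\in J,\ j\ne j').\tag{4.6}$$

Here $k=|J|\ge B/R$. For a given $k$, the number of choices of $J$ and $(v_j)$ is thus at most $(enR^2/k)^k\le n^{(24/25+o(1))k}$.

For each choice, the inequalities in (4.6) are independent events. Those of the first kind all hold with probability $n^{-(4/25+o(1))k}$. By (4.1), one of the second kind fails with probability $(1+o(1))pv_jv_{j'}$. Moreover,

$$\sum_{j<j'}v_jv_{j'}\ge\tfrac12\bigl((k+B)^2-kR^2\bigr)\ge(2-o(1))kB.$$

So those of the second kind all hold with probability at most $e^{-(2-o(1))pkB}=n^{-(4(1+\varepsilon)/5-o(1))k}$. It follows that $c$ is exceptional with probability at most

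$$\sum_{k\ge B/R}n^{-(4\varepsilon/5-o(1))k}\le n^{-3}.$$

Let $T$ be a contact set of weight greater than $B+R$. Discard its points of weight 0 and apply lemma 2.2. Then $\sum_i(v(x_i)-1)\ge B$. By (2.2), (2.3) and (4.5),

$$f(c^{j_i})\ge h-s_i\ge f(x_i)\ge\tfrac25a-1.$$

Also, (2.2) gives $2(f(x_i)+s_i)\le h+M(x_i)$, whence

$$\tfrac12h-s_i\ge f(x_i)-\tfrac12M(x_i)\ge\gamma(v(x_i)).$$

Together with (2.3) for $|A|=2$, this yields (4.6) with $v_{j_i}=v(x_i)$. So $c$ is exceptional, and lemma 2.4 shows that whp

$$\rho(f)\ge(1-o(1))\frac{2^nq\,y_R}{B+R}=\frac{1-o(1)}{1+\varepsilon}\cdot\frac{y_R}{\Gamma(6/5)}\,N.\tag{4.7}$$

*The upper bound.* Fix $0<\varepsilon<1/400$. Cover by singletons the points with $M(x)<a-1$ or $f(x)>0.45a$. Since $nQ(a-1)\sim e^{a-1/2}$ exceeds $2\ell$, their expected number is at most $2^n(n^{-2}+n^{-0.2025+o(1)})=o(N)$.

Fix $c$, condition on $f(c)$ and $V_c$, and suppose that $f(c)\ge a-1$. Put $h=\min(f(c),a+1)$. The values $t_i=f(c^i)$ are still independent and standard Gaussian. We must cover the points $c^i$ with $i\in W=\{i\in V_c\mid t_i\le0.45a\}$. For $i\in W$ put

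$$\nu_i=|\{j\in V_c\mid t_j>t_i\}|,\qquad D_i=\sum_{j\in V_c,\ t_j>t_i}Q(h-t_i-t_j).$$

Given $t_i$, these have expectations at most $nQ(t_i)$ and $|V_c|\theta(h)$ respectively, and $nQ(t_i)\ge n^{2/3}$. By Hoeffding's inequality [4], a sum of at most $n$ independent variables with values in $[0,1]$ exceeds its mean by $n^{2/3}$ with probability at most $\exp(-2n^{1/3})$. So, outside an event of probability at most $2n\exp(-2n^{1/3})$,

$$\nu_i\le2nQ(t_i),\qquad D_i\le D:=|V_c|\theta(h)+n^{2/3}\qquad(i\in W).\tag{4.8}$$

If (4.8) fails, we use singletons. Otherwise, condition on $\mathcal F_c$ and take

$$K=\Bigl\lceil\frac D{(4/5-2\varepsilon)\ell}+n^{4/5-\varepsilon}\Bigr\rceil$$

empty classes. Treat the indices $i\in W$ in decreasing order of $t_i$. A class is *available* to $i$ if it currently has at most $\ell\nu_i/K$ members. At most $\nu_i$ indices precede $i$, so the number $K'$ of available classes is at least $(1-1/\ell)K$. Put $i$ into the first available class $I$ such that

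$$f(c^{ij})\ge t_i+t_j-h\qquad(j\in I).\tag{4.9}$$

If there is none, cover $c^i$ by a singleton.

By lemma 2.3 c), the inequalities tested for $i$ are independent given the past. Each fails with probability $(1+o(1))Q(h-t_i-t_j)$, which is uniformly $o(1)$ because $h-t_i-t_j\ge0.1a-1$. Thus $I$ satisfies (4.9) with probability

$$\pi_I\ge\exp\Bigl(-(1+o(1))\sum_{j\in I}Q(h-t_i-t_j)\Bigr).$$

By (4.8) and the inequality of the arithmetic and geometric means,

$$\sum_{I\text{ available}}\pi_I\ge K'e^{-(1+o(1))D/K'}\ge n^{\varepsilon-o(1)}.$$

Hence $i$ is left out of all classes with probability at most $\exp(-n^{\varepsilon/2})$.

The final classes satisfy (2.1) for $|A|=2$. We show that most of them satisfy it for all $A$. If $i$ is the $\sigma$-th member of its class and $\sigma\ge2$, then availability and (4.8) give

$$\sigma-1\le\ell\nu_i/K\le2\ell\,n^{1/5+\varepsilon}e^{-(t_i^+)^2/2}.$$

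Using $t_i\le0.45a$ for the first member, we obtain for every class $I$

$$|I|\le\sum_{i\in I}e^{(t_i^+)^2/2}\le n^{0.2025+o(1)}+2\ell(1+\ell)n^{1/5+\varepsilon}\le n^{0.21}.\tag{4.10}$$

Let $A\subseteq I$ with $|A|=r\ge3$, and put $z=(r-1)h-\sum_{i\in A}t_i^+$. Then $z\ge0$, since $t_i\le h/2$. The Cauchy–Schwarz inequality gives

$$z^2+\sum_{i\in A}(t_i^+)^2\ge\frac{(r-1)^2}{r+1}h^2\ge\frac r3h^2.$$

The value $f(c^A)$ is independent of everything examined so far. So (2.1) fails for $A$ with probability at most

$$e^{-z^2/2}\le\prod_{i\in A}e^{(t_i^+)^2/2-h^2/6}.$$

Now $e^{-h^2/6}=n^{-1/3+o(1)}$. By (4.10), the probability that (2.1) fails for some $A\subseteq I$ is therefore at most $\sum_{r\ge3}n^{-0.12r}\le2n^{-0.36}$. In that case we split $I$ into singletons, at an expected cost of at most $2n^{-0.15}$ per class. The other classes yield contact sets, by lemma 2.1.

Given $f(c)$ and $V_c$, the expected number of contact sets used for $c$ is thus at most

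$$(1+o(1))K\le(1+o(1))\frac{|V_c|\,\theta(h)}{(4/5-2\varepsilon)\ell}+2n^{4/5-\varepsilon}.\tag{4.11}$$

We sum this over the vertices with $f(c)\ge a-1$. Their expected number is $2^nn^{-1+o(1)}$, so the last term contributes $o(N)$. By lemma 2.3 b) and lemma 4.1,

$$\sum_c|V_c|\,\theta(h)\le(2+o(1))\,pq\sum_{x\in C_n}\Bigl((nQ(M(x)))^{1/5}+(nQ(a+1))^{1/5}\Bigr).$$

Here $nQ(a+1)\to0$. Also, $Q(M(x))$ is the minimum of $n$ independent uniform variables on $[0,1]$, so

$$\mathbb E\,(nQ(M(x)))^{1/5}=\frac{n^{1/5}\,\Gamma(6/5)\,n!}{\Gamma(n+6/5)}\longrightarrow\Gamma(\tfrac65).$$

We conclude that

$$\mathbb E\rho(f)\le\Bigl(\frac{4/5}{4/5-2\varepsilon}+o(1)\Bigr)N.\tag{4.12}$$

Letting $\varepsilon\to0$ and $R\to\infty$ in (4.7) and (4.12), and using remark 2.2, we obtain the theorem. ∎

**Remark 4.1.** a) The exponent $1/5$ has the following informal explanation. For $0<\tau<1/2$, the points with values near $\tau a$ form a proportion about $n^{-\tau^2}$ of the cube. Two of them, adjacent to a vertex of value $a$, violate (4.9) with probability about $n^{-(1-2\tau)^2}$, so one affine function can serve about $n^{(1-2\tau)^2}$ of them. The minimum of $\tau^2+(1-2\tau)^2$ is $1/5$, attained at $\tau=2/5$.

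b) Near this level, the violations form a random graph with edge probabilities close to $pw_iw_j$. The chromatic number of such graphs is found in [5], theorem 1.4, when a positive proportion of the weights are comparable to the largest one. Our weights have the power tail $w^{-2}$, so that hypothesis fails. For homogeneous random graphs the greedy method loses a factor 2, whereas here it meets the lower bound.

## 5. APPLICATIONS TO CONVEX TIGHT EXTENSIONS

In the terminology of [9], a *v-triangulation* $\mathcal D$ is a triangulation of $[0,1]^n$ with vertices in $C_n$. The *tight extension* $\bar f^{\mathcal D}$ is the extension of $f$ which is affine on each $n$-simplex of $\mathcal D$. Denote by $\operatorname{cov}(\mathcal D)$ the least number of these simplices whose vertices exhaust $C_n$. For the standard triangulation, the proof of [9], theorem 3.4, shows that this number is $\binom n{\lfloor n/2\rfloor}$, which has order $2^nn^{-1/2}$.

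**Corollary 5.1.** *Let $f$ be uniformly distributed in the unit ball of $\mathbb R^{C_n}$ for a) the supremum norm, or b) the Euclidean norm. Almost surely there is exactly one v-triangulation $\mathcal D_f$ for which the tight extension of $f$ is convex, and $\operatorname{cov}(\mathcal D_f)=\rho(f)$. This number satisfies (1.3) in case a) and (1.4) in case b), in mean and in probability.*

**Proof.** Almost surely all contact sets are affinely independent, by the argument of lemma 2.3 a). The lower facets of the convex hull of the graph of $f$ then project onto a v-triangulation $\mathcal D_f$, the regular triangulation induced by $f$ ([2], chapter 2). The vertex sets of its $n$-simplices are exactly the maximal contact sets, so $\operatorname{cov}(\mathcal D_f)=\rho(f)$.

By [9], theorem 3.2, $\bar f^{\mathcal D}$ is convex if and only if the affine interpolant on every simplex of $\mathcal D$ is a minorant of $f$. This means $\mathcal D\subseteq\mathcal D_f$, that is, $\mathcal D=\mathcal D_f$.

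In case a), $(f+1)/2$ has independent uniform values. In case b), $f$ is distributed as a positive random multiple of a standard Gaussian vector. So theorems 3.1 and 4.1 apply. ∎

**Remark 5.1.** a) In both models, a random function whp needs more pieces than any submodular function, by a factor at least $n^{3/10-o(1)}$. It nevertheless needs only a vanishing proportion of the $2^{n-1}$ pieces required in the worst case.

b) Both measures are invariant under $f\mapsto-f$. The same formulas therefore hold for minima of affine functions and for concave tight extensions.

## 6. APPENDIX: THE INTEGRAL OF $\varphi$

**Proposition 6.1.** *The function (3.1) satisfies $\int_0^\infty\varphi(u)\,du=\zeta(2)+\frac58\zeta(3)$.*

**Proof.** Let $H(s)=-s\log s-(1-s)\log(1-s)$. By concavity, $\log(1+e^{-v})\ge H(s)-sv$, with equality for $v=H'(s)$. For $0<s\le1/2$ and $u=H(s)/s$ this gives

$$\log(1+e^{-bu})\ge(1-b)H(s),$$

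with equality at $b=sH'(s)/H(s)\in[0,1)$. Hence $\varphi(H(s)/s)=H(s)$.

As $s$ increases from 0 to $1/2$, the quotient $H(s)/s$ decreases from $\infty$ to $2\log2$. By monotonicity, $\varphi=\log2$ on $[0,2\log2]$. Compute the area under the graph of $\varphi$ by horizontal sections, and substitute $s=z/(1+z)$:

$$\int_0^\infty\varphi=\int_0^{1/2}\frac{H(s)H'(s)}s\,ds=\int_0^1\Bigl(\frac{\log^2z}{(1+z)^2}-\frac{\log z\,\log(1+z)}z+\frac{\log z\,\log(1+z)}{1+z}\Bigr)dz.$$

Expansion in powers of $z$ shows that the first two terms contribute $\zeta(2)$ and $\frac34\zeta(3)$. By partial integration, the third contributes $-X/2$, where $X=\int_0^1\log^2(1+z)\,dz/z$.

To find $X$, integrate the identity

$$\log^2(1-z^2)+\log^2\frac{1-z}{1+z}=2\log^2(1-z)+2\log^2(1+z)$$

over $(0,1)$ against $dz/z$. In each of the first three integrals, take the argument of the logarithm as the new variable and expand in a geometric series. This gives $\zeta(3)+\frac72\zeta(3)=4\zeta(3)+2X$, so $X=\zeta(3)/4$. The total is $\zeta(2)+(\frac34-\frac18)\zeta(3)$. ∎
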